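# Collapse and Mixing Thresholds for the Exponential Mechanism in Private Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering fits $k\ge2$ subspaces of dimension $q$ to $n$ points, taken here in the unit ball. Wang, Wang and Singh made it $\varepsilon$-differentially private by drawing subspaces and labels jointly from an exponential mechanism, and they proposed a Gibbs sampler for the draw. We find the limits of this method in terms of the ratio $\lambda_q/\lambda_{q+1}$ of eigenvalues of the second moment matrix. Let $n\to\infty$ with the other parameters fixed, $\lambda_q$ bounded below, and the ratio at least $R$.

If $R>e^{\varepsilon/2}$, all $k$ released subspaces collapse onto the principal subspace. No smaller threshold works for all $k$, and for $k=2$ the sharp condition is $R-1/R>\varepsilon$. The Gibbs sampler, with exact conditional draws, mixes in $O(\log n)$ sweeps if $R>\frac{1+(k-1)e^{\varepsilon/2}}{1+(k-1)e^{-\varepsilon/2}}$. For every $R$ below this value it needs $e^{\Omega(n)}$ sweeps on some datasets. Finally, in ambient dimension at least $kq$, the worst-case limiting excess cost of the mechanism is $\min\{1,2\log k/\varepsilon\}$, up to a factor that depends only on $k$ and tends to one.

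## 1 Introduction

Data about people, such as face images or medical records, are often modelled by a union of low-dimensional subspaces. Publishing the fitted subspaces can reveal individual records. Wang, Wang and Singh [1] addressed this with differential privacy. Their practical method is an instance of the exponential mechanism [2] that samples the subspaces together with a cluster label for each point. The labels make a simple Gibbs sampler possible.

The privacy proof in [1] applies to an exact draw. It leaves open how accurate that draw is and how long the sampler must run. For one subspace the mechanism is private PCA [3], whose excess cost vanishes as $n$ grows. One might hope to prove the same for $k$ subspaces, together with a mixing bound.

We determine how far these two improvements can go. For fixed $\varepsilon$ the excess cost need not vanish, even on noiseless data, and a modest eigengap makes the mechanism return the same subspace $k$ times. At $\varepsilon=1$, a ratio $\lambda_q/\lambda_{q+1}\ge1.65$ is enough for any $k$, $q$ and ambient dimension. We also find the exact ratio above which the sampler always mixes rapidly. It exceeds the ratio that forces collapse. Thus an eigenvalue ratio large enough to certify rapid mixing also certifies that the output is asymptotically just PCA.

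**Related work.** The merging of cluster centres at high temperature is the basis of deterministic annealing, where Rose, Gurewitz and Fox [4] locate the first split by local stability. Local stability does not decide our question, because a distant configuration can beat a locally stable collapsed one. We prove global inequalities that use only second moments. One step is Lindsay's criterion [5] for a point mass to maximize a mixture likelihood.

Privacy is known to exclude perfectly correct labels [6], but that says nothing about the accuracy of the subspaces. A different exponential mechanism, over the elliptope, was recently shown to fail for community detection at every fixed budget [7, Section 7.3].

Tosh and Dasgupta [8] give examples of exponentially slow Gibbs sampling for Gaussian mixtures. Foulds et al. [9] bound the privacy cost of Gibbs sampling without assuming convergence. We know of no earlier sharp collapse or mixing threshold for the mechanism of [1].

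## 2 Preliminaries

### 2.1 Notations

Throughout, $k\ge2$, $1\le q<d$, $\varepsilon>0$ and $\beta=\varepsilon/2$. Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm. We identify a subspace with its orthogonal projection. Let $\mathbb G$ be the set of rank-$q$ projections on $\mathbb R^d$, with uniform probability measure $\nu$.

A dataset $\mathcal X=(x_1,\dots,x_n)$ has $\|x_i\|_2\le1$, and $\mathbb E_{\mathcal X}$ denotes the average over its points. Let $\Sigma=\mathbb E_{\mathcal X}[xx^\top]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The *gap* of a symmetric matrix is its $q$th largest eigenvalue minus its $(q+1)$st. When the gap is positive, the *top projection* is the projection onto the $q$ leading eigenvectors.

**Definition 2.1.** For $R>1$ and $\tau>0$, a dataset is *$(R,\tau)$-gapped* if $\lambda_q\ge R\lambda_{q+1}$ and $\lambda_q\ge\tau$. We then write $P_*$ for the top projection of $\Sigma$ and put $\mathcal C_*=(P_*,\dots,P_*)$.

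For $\mathcal C=(P_1,\dots,P_k)\in\mathbb G^k$, define the cost and the spread by
$$\mathrm{cost}(\mathcal C)=\mathbb E_{\mathcal X}\min_\ell\|x-P_\ell x\|_2^2,\qquad s(\mathcal C)=\max_{\ell,j}\|P_\ell-P_j\|\in[0,1].$$

### 2.2 The mechanism and its Gibbs sampler

The mechanism of [1, Section 4] releases $(\mathcal C,z)\in\mathbb G^k\times[k]^n$ with density proportional to
$$\exp\Big(-\beta\sum_{i=1}^n\|x_i-P_{z_i}x_i\|_2^2\Big).\tag{1}$$
Summing over labels shows that $\mathcal C$ has density proportional to $e^{\beta nF(\mathcal C)}$ with respect to $\nu^k$, where
$$F(\mathcal C)=\frac1\beta\,\mathbb E_{\mathcal X}\log\Big(\frac1k\sum_{\ell=1}^k e^{\beta x^\top P_\ell x}\Big).\tag{2}$$

One *sweep* of the Gibbs sampler has two steps.

1. Independently for each $i$, set $z_i=\ell$ with probability $w_\ell(x_i;\mathcal C)$, where $w_\ell(x;\mathcal C)=e^{\beta x^\top P_\ell x}/\sum_je^{\beta x^\top P_jx}$.
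2. Put $\hat\Sigma_\ell=\frac1n\sum_{i:z_i=\ell}x_ix_i^\top$. Independently for each $\ell$, draw a new $P_\ell$ from the Bingham density proportional to $\exp(\beta n\operatorname{tr}(\hat\Sigma_\ell P))$.

We take step 2 to be exact. The implementation in [1] approximates it with Hoff's chain [10]. Let $t_{\rm mix}(\delta)$ be the least number of sweeps after which, from every start, the state is within $\delta$ of (1) in total variation.

## 3 Limits on the utility of the exponential mechanism

Put $\eta_n=\big(1+kqd\log(5+5\beta n)\big)/(\beta n)$, which tends to zero as $n\to\infty$.

### 3.1 The agnostic setting

**Theorem 3.1 (Collapse).** *Let $\mathcal X$ be $(R,\tau)$-gapped. Suppose that either (a) $R>e^{\varepsilon/2}$, or (b) $k=2$ and $R-1/R>\varepsilon$. Then the output of (1) satisfies*
$$\mathbb E\,\frac1k\sum_{\ell=1}^k\|P_\ell-P_*\|_F^2\le\frac{\eta_n}{c_0},$$
*where $c_0>0$ depends only on $\varepsilon,R,\tau$. In case (a) one can take $c_0=\tau(1-1/R)(1-\beta/\log R)/(2+\varepsilon)$.*

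No model is assumed for the data. In particular, they may lie exactly on $k$ distinct subspaces. Neither threshold can be lowered.

**Theorem 3.2 (Sharpness).** *Fix $q,d,\varepsilon$ and $R>1$. Suppose that either (a) $R<e^{\varepsilon/2}$ and $k$ is large enough in terms of $\varepsilon$ and $R$, or (b) $k=2$ and $R-1/R<\varepsilon$. Then there are $c>0$ and, for all large $n$, $(R,\frac1{q+1})$-gapped datasets on which $\Pr[s(\mathcal C)\ge c]\to1$.*

The next theorem identifies the best utility guarantee that can hold for all datasets.

**Theorem 3.3 (Excess cost).** *For every dataset, the output of (1) satisfies*
$$\mathbb E\,\mathrm{cost}(\mathcal C)-\min\mathrm{cost}\le\min\{1,2\log k/\varepsilon\}+\eta_n.$$
*Conversely, there are numbers $c_k\in(0,1)$, depending only on $k$ and tending to one, with the following property. For every $\varepsilon$, $q$ and $d\ge kq$, there are datasets with $\min\mathrm{cost}=0$ on which, as $n\to\infty$,*
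$$\mathrm{cost}(\mathcal C)\to c_k\min\{1,2\log k/\varepsilon\}\quad\text{in probability.}$$

The upper bound is the usual soft-max estimate, so the content is the lower bound. Privacy itself does not force this loss. The standard exponential mechanism with density proportional to $e^{-\beta n\,\mathrm{cost}(\mathcal C)}$ is also $\varepsilon$-private, and its expected excess cost is at most $\eta_n$ by Proposition A.2. The loss comes from sampling the labels jointly with the subspaces.

### 3.2 The stochastic setting

Consider the noiseless version of the stochastic model in [1]. The empirical distribution of the data converges to $\sum_{j=1}^k\pi_j\mu_j$, where $\pi_j>0$ and $\mu_j$ is uniform on the unit sphere of a $q$-dimensional subspace $\mathcal S_j$. Call the mechanism *consistent* if its subspaces converge in probability to $\mathcal S_1,\dots,\mathcal S_k$ up to order. Define
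$$\psi(m)=\log\Big(1+\frac{m(e^\beta-1)}k\Big),\qquad\Lambda=\frac{\psi(1)}{\psi(2)-\psi(1)}.$$

**Theorem 3.4.** *Suppose that $\mathcal S_1,\dots,\mathcal S_k$ are linearly independent. If they are pairwise orthogonal and $\pi_{\max}/\pi_{\min}<\Lambda$, the mechanism is consistent. If some two are not orthogonal, or if $\pi_{\max}/\pi_{\min}>\Lambda$, it is inconsistent.*

For fixed $\varepsilon$ we have $\Lambda=1+O(1/k)$. Even orthogonal clusters must therefore have nearly equal sizes.

## 4 Limits on the convergence of the Gibbs sampler

Define
$$K=\frac{1+(k-1)e^{\varepsilon/2}}{1+(k-1)e^{-\varepsilon/2}},\qquad h(t)=\sqrt t-\frac1{\sqrt t}.$$
The number $K$ equals $e^{\varepsilon/2}$ for $k=2$ and increases to $e^\varepsilon$ as $k\to\infty$.

**Theorem 4.1 (Rapid mixing).** *Let $\mathcal X$ be $(R,\tau)$-gapped with $R>K$. Put*
$$\rho=\frac{h(K)}{h(R)}<1,\qquad g=\frac{\tau(1-K/R)}{1+(k-1)e^\beta},\qquad B^2=\frac{16}{g^2}+\frac{8kqd}{\beta g}.$$
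*From every start, the subspaces after $t\ge1$ sweeps satisfy*
$$\mathbb E\max_\ell\|P^{(t)}_\ell-P_*\|\le\rho^t+\frac{2B}{(1-\rho)\sqrt n}.\tag{3}$$
*Moreover, there is $C=C(k,q,d,\varepsilon,R,\tau)$ such that, for all $\delta\in(0,1)$,*
$$t_{\rm mix}(\delta)\le\frac{\log n}{2\log(1/\rho)}+C\log\frac2\delta.\tag{4}$$

**Theorem 4.2 (Slow mixing).** *Fix $k,q,d,\varepsilon$ and $1<R<K$. There are $c>0$ and, for all large $n$, $(R,\frac1{q+1})$-gapped datasets with the following two properties.*

1. *Under (1), $s(\mathcal C)\to0$ in probability.*
2. *Started at a suitable clustering of cost zero, the sampler keeps $s(\mathcal C)\ge1/2$ for $e^{cn}$ sweeps, with probability at least $1-e^{-cn}$.*

*In particular, $t_{\rm mix}(1/4)\ge e^{cn}$.*

The spread is unchanged by relabelling clusters, so this slow mixing is not label switching. On these datasets the sampler keeps its subspaces apart only because it has not converged. Above the threshold, (3) shows that even a perfect initialization is lost within $O(\log n)$ sweeps.

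After the number of sweeps in (4), any two neighbouring datasets that are both $(R,\tau)$-gapped satisfy the $(\varepsilon,(1+e^\varepsilon)\delta)$ privacy inequality. The coefficient of $\log n$ in (4) does not depend on $q$ or $d$. Our constant $C$, however, is exponential in $qd$.

The main tool for Theorem 4.1 is a relative $\sin2\theta$ bound. Bounds of this type are studied in [11]. We derive the form we need from Wielandt's inequality [12].

**Lemma 4.3.** *Let $\Sigma\succeq0$ have $\lambda_q>0$ and $\lambda_q\ge R\lambda_{q+1}$. Suppose that $\Sigma\preceq\Sigma'\preceq J\Sigma$ with $1\le J<R$. Then the largest principal angle $\theta$ between the top projections of $\Sigma$ and $\Sigma'$ satisfies $\theta<\pi/4$ and $\sin2\theta\le h(J)/h(R)$.*

Subspaces that are close give nearly constant label probabilities. The lemma turns this into a smaller spread after the next sweep.

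## 5 Discussion

The mechanism (1) has an error that more data cannot remove, and the worst-case mixing time of its sampler jumps from $O(\log n)$ to exponential at ratio $K$. These results concern this mechanism and are not lower bounds for all private algorithms. Theorem 4.2 rules out a privacy argument based on rapid mixing below $K$, but it does not itself exhibit a privacy violation.

Three questions remain. We do not know the exact collapse threshold for a fixed $k\ge3$. It would be useful to make $C$ in (4) polynomial in the dimension. We have also not analysed the effect of approximating step 2 by an inner chain.

## Appendix A Basic properties of subspaces and exponential weights

The first statement is the standard decomposition into principal planes [12].

**Proposition A.1.** *For $P,P'\in\mathbb G$ there are angles $\theta_i\in(0,\pi/2]$, orthonormal vectors $a_1,b_1,\dots,a_m,b_m$, and a projection $P_0$ annihilating these vectors, such that*
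$$P=P_0+\sum_ia_ia_i^\top,\qquad P'=P_0+\sum_iu_iu_i^\top,\qquad u_i=a_i\cos\theta_i+b_i\sin\theta_i.$$
*Furthermore, $\|P-P'\|=\max_i\sin\theta_i$ and $\|P-P'\|_F^2=2\sum_i\sin^2\theta_i$.*

If $P$ is the top projection of a matrix $A$ with gap $\gamma>0$, then $a_i^\top Ab_i=0$. Hence
$$\operatorname{tr}(A(P-P'))=\sum_i\sin^2\theta_i\,(a_i^\top Aa_i-b_i^\top Ab_i)\ge\frac\gamma2\|P-P'\|_F^2.\tag{5}$$

Given such orthonormal pairs and a point $x$ in the unit ball, put
$$\omega_i=\langle x,a_i\rangle^2+\langle x,b_i\rangle^2,\qquad\omega_i\xi_i=\langle x,a_i\rangle^2-\langle x,b_i\rangle^2,\qquad\omega_i\xi_i'=2\langle x,a_i\rangle\langle x,b_i\rangle.$$
Then $\sum_i\omega_i\le1$, and $(\xi_i,\xi_i')$ is a unit vector, chosen arbitrarily if $\omega_i=0$. For every angle $\alpha$,
$$\langle x,a_i\cos\alpha+b_i\sin\alpha\rangle^2=\tfrac12\omega_i(1+\xi_i\cos2\alpha+\xi_i'\sin2\alpha).\tag{6}$$

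**Proposition A.2.** *Let $H:\mathbb G^k\to\mathbb R$ be $1$-Lipschitz for the metric $\max_\ell\|P_\ell-P_\ell'\|$. If $\mathcal C$ has density proportional to $e^{\beta nH}$, then $\max H-\mathbb EH(\mathcal C)\le\eta_n$.*

*Proof.* Let $0<r\le1$. By the volume argument, the $d\times q$ orthonormal frames have an $(r/2)$-net in operator norm with at most $(5/r)^{qd}$ elements. It induces an $r$-net of $\mathbb G$. By invariance, every ball of radius $r$ in $\mathbb G$ has measure at least $(r/5)^{qd}$. Relative entropy is nonnegative, so
$$\beta n\,\mathbb EH\ge\log\int e^{\beta nH}d\nu^k\ge\beta n(\max H-r)-kqd\log(5/r).$$
Take $r=1/(1+\beta n)$. ∎

Both $F$ and $-\mathrm{cost}$ are $1$-Lipschitz. We will often use the following consequence. Suppose the empirical distributions converge weakly to $\mu$, and let $F_\mu$ be (2) with the average taken under $\mu$. By equicontinuity, $F\to F_\mu$ uniformly. Proposition A.2 and compactness then give
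$$\operatorname{dist}(\mathcal C,\operatorname{argmax}F_\mu)\to0\quad\text{in probability.}\tag{7}$$

**Proposition A.3.** *Let $A$ have gap $\gamma>0$ and top projection $\hat P$. If $P$ has density proportional to $e^{\operatorname{tr}(AP)}$, then*
$$\mathbb E\,e^{\gamma\|P-\hat P\|^2/2}\le2^{qd},\qquad\mathbb E\|P-\hat P\|^2\le2qd/\gamma.$$

*Proof.* Let $T(P)$ be obtained by halving all principal angles between $\hat P$ and $P$. On $[0,\pi/2]$ we have $\sin^2(\theta/2)\le\frac12\sin^2\theta$. The identity in (5) therefore gives
$$\operatorname{tr}(AT(P))-\operatorname{tr}(AP)\ge\gamma\|P-\hat P\|^2/2.$$
Theorem E.2 gives $\int e^{\operatorname{tr}(AT(P))}d\nu\le2^{qd}\int e^{\operatorname{tr}(AP)}d\nu$, which proves the first claim. The second follows by Jensen's inequality. ∎

## Appendix B Proofs of the utility bounds: the agnostic case

We start with the inequality behind Lindsay's criterion. Since $\log t\le t-1$, every $P\in\mathbb G$ satisfies
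$$\beta\big(F(\mathcal C)-F(P,\dots,P)\big)\le\frac1k\sum_\ell\Big(\mathbb E_{\mathcal X}e^{\beta x^\top(P_\ell-P)x}-1\Big).\tag{8}$$
Also $F(P,\dots,P)=\operatorname{tr}(\Sigma P)$. Both statements hold for $F_\mu$ as well.

### B.1 Proof of Theorem 3.1

By Proposition A.2, it suffices to prove that every $\mathcal C$ satisfies
$$F(\mathcal C_*)-F(\mathcal C)\ge\frac{c_0}k\sum_\ell\|P_\ell-P_*\|_F^2.\tag{9}$$

**Case (a).** Fix $\ell$ and apply Proposition A.1 to $(P_*,P_\ell)$. By (6),
$$x^\top(P_\ell-P_*)x=\sum_i\omega_iZ_i\sin\theta_i,\qquad Z_i=\xi_i'\cos\theta_i-\xi_i\sin\theta_i.$$
Convexity and $\sum_i\omega_i\le1$ give
$$e^{\beta x^\top(P_\ell-P_*)x}-1\le\sum_i\omega_i\big(e^{\beta Z_i\sin\theta_i}-1\big).\tag{10}$$

Put $p_i=a_i^\top\Sigma a_i\ge\lambda_q$ and $p_i'=b_i^\top\Sigma b_i\le\lambda_{q+1}$. Let $\mathbb E_i$ be the average over the data reweighted by $\omega_i/(p_i+p_i')$. Since $a_i^\top\Sigma b_i=0$,
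$$\mathbb E_i(\xi_i,\xi_i')=(\Delta_i,0),\qquad\Delta_i=\frac{p_i-p_i'}{p_i+p_i'}.$$
Under $\mathbb E_i$, the variable $Z_i$ has mean $-\Delta_i\sin\theta_i$ and exceeds this mean by at most $1+\Delta_i$. Its variance is at most the total variance of the unit vector $(\xi_i,\xi_i')$, which is $1-\Delta_i^2$.

Apply Theorem E.1 with $u=1+\Delta_i$ and $v=1-\Delta_i$. Since $u/v=p_i/p_i'\ge R$, we have $V(u,v)\le2\Delta_i/\log R$. Therefore
$$\log\mathbb E_ie^{\beta Z_i\sin\theta_i}\le-\beta\Delta_i\sin^2\theta_i\Big(1-\frac\beta{\log R}\Big).$$
This also holds when $p_i'=0$, because $Z_i$ is then constant under $\mathbb E_i$.

Now average (10) over the data. Use $e^{-t}-1\le-t/(1+\beta)$ for $t\in[0,\beta]$, and $(p_i+p_i')\Delta_i\ge\tau(1-1/R)$. We obtain
$$\mathbb E_{\mathcal X}e^{\beta x^\top(P_\ell-P_*)x}-1\le-\frac{\beta\tau(1-1/R)(1-\beta/\log R)}{1+\beta}\sum_i\sin^2\theta_i=-\beta c_0\|P_\ell-P_*\|_F^2.$$
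Together with (8), this proves (9).

**Case (b).** Let $R_0>1$ solve $R_0-1/R_0=\varepsilon$, so that $R>R_0$. Put $\Delta=(R_0-1)/(R_0+1)$ and $\kappa=\beta/2$. Then $\kappa=\Delta/(1-\Delta^2)$. For $\theta\in[0,\pi/2]$ and $\xi\in[-1,1]$, define
$$\varphi_\theta(\xi)=\xi\cos\theta+\kappa^{-1}\log\cosh\big(\kappa\sin\theta\sqrt{1-\xi^2}\big).$$

**Lemma B.1.** *For each $\theta$ there is $t\in[\sin^2(\theta/2),1]$ such that $\varphi_\theta(\xi)\le(1-t)\xi+t\Delta$ for all $\xi\in[-1,1]$.*

*Proof.* We first show that $\varphi_\theta(\xi)\le\max\{\xi,\Delta\}$.

For $\xi\ge\Delta$ we have $\kappa(1-\xi^2)\le\xi$. Since $\log\cosh y\le y^2/2$, it follows that $\varphi_\theta(\xi)\le\xi(\cos\theta+\frac12\sin^2\theta)\le\xi$.

For $0\le\xi\le\Delta$, write $\xi=\cos\alpha$ and $\Delta=\cos\alpha_0$ with $0<\alpha_0\le\alpha\le\pi/2$. Then
$$e^{\kappa\varphi_\theta(\xi)}=\tfrac12\big(e^{\kappa\cos(\theta-\alpha)}+e^{\kappa\cos(\theta+\alpha)}\big).$$
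The angle $\theta'=\max\{0,\theta-\alpha+\alpha_0\}$ satisfies $|\theta'-\alpha_0|\le|\theta-\alpha|$ and $\theta'+\alpha_0\le\theta+\alpha\le\pi$. Hence $\varphi_\theta(\xi)\le\varphi_{\theta'}(\Delta)\le\Delta$.

For $\xi<0$ we have $\varphi_\theta(\xi)\le\varphi_\theta(0)\le\Delta$.

The function $\varphi_\theta$ is concave, because $y\mapsto\log\cosh\sqrt y$ is concave and increasing. Apply the minimax theorem to $\varphi_\theta(\xi)-(1-t)\xi-t\Delta$ on $[-1,1]\times[0,1]$. It gives a single $t\in[0,1]$ that works for all $\xi$. Taking $\xi=-1$ yields $t(1+\Delta)\ge1-\cos\theta$, so $t\ge\sin^2(\theta/2)$. ∎

Decompose $(P_1,P_2)$ into principal planes. This time choose $a_i$ to bisect the angle $\theta_i$, so that $P_1$ and $P_2$ contain the vectors $a_i\cos(\theta_i/2)\pm b_i\sin(\theta_i/2)$. By (6) and the convexity of $\log\cosh$,
$$\begin{aligned}\frac1\beta\log\frac{e^{\beta x^\top P_1x}+e^{\beta x^\top P_2x}}2&=x^\top P_0x+\sum_i\frac{\omega_i}2(1+\xi_i\cos\theta_i)+\frac1\beta\log\cosh\Big(\kappa\sum_i\omega_i\xi_i'\sin\theta_i\Big)\\&\le x^\top P_0x+\sum_i\frac{\omega_i}2\big(1+\varphi_{\theta_i}(\xi_i)\big).\end{aligned}$$
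Let $t_i$ be given by Lemma B.1. Put $T=\sum_it_i$ and $\sigma=(1+\Delta)/2=R_0/(R_0+1)$. The last display is at most $x^\top Mx$, where
$$M=P_0+\sum_i\big[(1-t_i(1-\sigma))\,a_ia_i^\top+t_i\sigma\,b_ib_i^\top\big].$$

Let $\bar P=P_0+\sum_ia_ia_i^\top$. The $q$ eigenvalues of $M$ on the range of $\bar P$ lie in $[\sigma,1]$, and the others lie in $[0,\sigma]$. Von Neumann's trace inequality gives
$$F(\mathcal C)\le\operatorname{tr}(\Sigma M)\le F(\mathcal C_*)-\big((1-\sigma)\lambda_q-\sigma\lambda_{q+1}\big)T.$$
Writing $D=F(\mathcal C_*)-F(\mathcal C)$, we get $D\ge\tau(1-R_0/R)T/(R_0+1)$.

We also have $\operatorname{tr}(\Sigma M)\le\operatorname{tr}(\Sigma\bar P)+T$. By (5),
$$\tfrac12\tau(1-1/R)\|\bar P-P_*\|_F^2\le D+T.$$
Finally, $\|P_\ell-\bar P\|_F^2=2\sum_i\sin^2(\theta_i/2)\le2T$ for $\ell=1,2$. These three inequalities bound $\|P_\ell-P_*\|_F^2$ by a multiple of $D$ that depends only on $\varepsilon,R,\tau$. This proves (9). ∎

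### B.2 Proof of Theorem 3.2

Choose $R'>R$ that still satisfies the strict inequality assumed of $R$. In each case we construct a distribution $\mu$ with second moment matrix
$$\frac1{qR'+1}\operatorname{diag}(\underbrace{R',\dots,R'}_q,1,0,\dots,0).$$
Datasets converging to $\mu$ are $(R,\frac1{q+1})$-gapped for large $n$. Let $P_*$ project onto $e_1,\dots,e_q$. Among tuples of spread zero, $\mathcal C_*$ maximizes $F_\mu$. By (7) and compactness, it suffices to find a tuple with a larger value.

**Case (a).** Give $e_1,\dots,e_q$ weight $R'$ each and $e_{q+1}$ weight $1$, and normalize. Let $Q$ project onto $e_1,\dots,e_{q-1},e_{q+1}$, and put $\mathcal C^1=(Q,P_*,\dots,P_*)$. Then
$$\beta(qR'+1)\big(F_\mu(\mathcal C^1)-F_\mu(\mathcal C_*)\big)=R'\log\Big(1-\frac{1-e^{-\beta}}k\Big)+\log\Big(1+\frac{e^\beta-1}k\Big).$$
The right side is $(1-e^{-\beta})(e^\beta-R')/k+O(k^{-2})$, which is positive for large $k$.

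**Case (b).** Give $e_1,\dots,e_{q-1}$ weight $R'$ each. Give each of the two vectors $(\sqrt{R'}e_q\pm e_{q+1})/\sqrt{R'+1}$ weight $(R'+1)/2$, and normalize. Let $P_1,P_2$ be spanned by $e_1,\dots,e_{q-1}$ and $e_q\cos(\theta/2)\pm e_{q+1}\sin(\theta/2)$.

Put $\Delta'=(R'-1)/(R'+1)<\Delta$. Then $F_\mu(P_1,P_2)-F_\mu(\mathcal C_*)$ is a positive multiple of
$$\varphi_\theta(\Delta')-\Delta'=\tfrac12\theta^2\big(\kappa(1-\Delta'^2)-\Delta'\big)+O(\theta^4).$$
This is positive for small $\theta>0$. ∎

### B.3 Proof of Theorem 3.3

Let $G(\mathcal C)=\mathbb E_{\mathcal X}\|x\|_2^2-\mathrm{cost}(\mathcal C)$. Then $G-(\log k)/\beta\le F\le G$. The upper bound follows from Proposition A.2 and $0\le\mathrm{cost}\le1$.

For the lower bound, let $V_k=V(1,\frac1{k-1})$ be as in Theorem E.1. Note that $2V_k\log k\to1$. Consider the conditions
$$\frac{cV_k}{1-c}+2cV_k\log k<1,\qquad2c\,k^c(1+\log k)<(1-c)(k-1).\tag{11}$$
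For each $k$ they hold when $c>0$ is small. For each fixed $c\in(0,1)$ they hold when $k$ is large. We can therefore choose solutions $c=c_k$ that tend to one.

Put $\gamma=c\min\{1,(\log k)/\beta\}$, $\lambda=1-\gamma$ and $\zeta=2\beta\gamma V_k$. The first condition in (11) gives
$$\gamma V_k/\lambda+\zeta<1.\tag{12}$$
With $t=\min\{\beta,\log k\}$, we have $e^{\beta\gamma}-1\le ctk^c$ and $1-e^{-\beta\lambda}\ge(1-c)t/(1+\log k)$. By the second condition in (11), there is $\chi$ with
$$\frac{2(e^{\beta\gamma}-1)}{k-1}<\chi<1-e^{-\beta\lambda}.\tag{13}$$

Fix a unit vector $e\in\mathbb R^k$. Let $v_1,\dots,v_k$ be the unit vertices of a centred regular simplex in $e^\perp$, and put $y_j=\sqrt\lambda\,e+\sqrt\gamma\,v_j$. For a $k\times k$ matrix $0\preceq A\preceq I$, define
$$\Phi(A)=\frac1k\sum_je^{\beta(y_j^\top Ay_j-\lambda)}.$$

**Lemma B.2.** *We have $\Phi(A)\le1+\chi(\operatorname{tr}A-1)$, with equality only for $A=ee^\top$.*

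*Proof.* The function $\Phi$ is convex and $A$ is a convex combination of projections. It suffices to treat a projection, of rank $r$ say. For $r=0$ the strict inequality is part of (13).

For $r\ge2$, we have $A\preceq ee^\top+A'$ for a projection $A'$ of rank at most $r$ with range in $e^\perp$. The numbers $v_j^\top A'v_j$ lie in $[0,1]$ and average at most $r/(k-1)$. By convexity and (13),
$$\Phi(A)\le1+\frac{r(e^{\beta\gamma}-1)}{k-1}<1+\chi(r-1).$$

For $r=1$, let $A$ project onto $\sqrt{1-b}\,e+\sqrt b\,v$, where $b\in[0,1]$ and $v\perp e$ is a unit vector. For uniform $j$, the variable $Z=\langle v,v_j\rangle$ has mean zero, variance $1/(k-1)$ and $|Z|\le1$. Theorem E.1, applied to $\pm Z$, gives $\mathbb Ee^{tZ}\le e^{V_kt^2/2}$ for all real $t$. With $N$ an independent standard Gaussian,
$$\begin{aligned}e^{\beta\lambda}\Phi(A)&=\mathbb E\exp\Big(\sqrt{2\beta}\,N\big(\sqrt{\lambda(1-b)}+\sqrt{\gamma b}\,Z\big)\Big)\\&\le\mathbb E\exp\Big(\sqrt{2\beta\lambda(1-b)}\,N+\tfrac12\zeta bN^2\Big)=\frac1{\sqrt{1-\zeta b}}\exp\frac{\beta\lambda(1-b)}{1-\zeta b}.\end{aligned}$$
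Using $-\log(1-y)\le y/(1-y)$, we obtain
$$\log\Phi(A)\le\frac{\beta b}{1-\zeta b}\big(\gamma V_k-\lambda(1-\zeta)\big).$$
By (12), this is negative unless $b=0$. ∎

Let $\mu$ be uniform on the $kq$ points $y_j\otimes e_i$ in $\mathbb R^k\otimes\mathbb R^q\subseteq\mathbb R^d$. Take datasets on these points that converge to $\mu$. They lie on the $k$ subspaces $y_j\otimes\mathbb R^q$, so their optimal cost is zero.

Put $P^\circ=ee^\top\otimes I_q$. For $P\in\mathbb G$, let $A_i$ be its compression to $\mathbb R^k\otimes e_i$. Then $\sum_i\operatorname{tr}A_i\le q$, and Lemma B.2 gives
$$\mathbb E_\mu e^{\beta x^\top(P-P^\circ)x}=\frac1q\sum_i\Phi(A_i)\le1.$$
Equality forces every $A_i$ to be $ee^\top$. In that case $\operatorname{tr}(PP^\circ)=q$, so $P=P^\circ$. By (8), the unique maximizer of $F_\mu$ is $(P^\circ,\dots,P^\circ)$. Its cost is $\gamma$, and (7) completes the proof. ∎

## Appendix C Proofs of the utility bounds: the stochastic case

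*Proof of Theorem 3.4.* Let $Q_j$ project onto $\mathcal S_j$, and put $\mathcal C^0=(Q_1,\dots,Q_k)$ and $\mu=\sum_j\pi_j\mu_j$. By (7), the mechanism is inconsistent if $\mathcal C^0$ does not maximize $F_\mu$. It is consistent if the permutations of $\mathcal C^0$ are the only maximizers.

Suppose first that $\mathcal C^0$ is a maximizer, and fix $\ell$. The derivative of $F_\mu$ along every rotation of $Q_\ell$ vanishes. This says that $Q_\ell$ commutes with $\sum_jM_j$, where
$$M_j=\pi_j\,\mathbb E_{\mu_j}\big[w_\ell(x;\mathcal C^0)\,xx^\top\big].$$
Each $M_j$ is positive semidefinite with range $\mathcal S_j$. For $v\in\mathcal S_\ell$ we get $\sum_jM_jv\in\mathcal S_\ell$. Linear independence forces $M_jv=0$ for $j\ne\ell$, so $\mathcal S_\ell\perp\mathcal S_j$. Orthogonality is therefore necessary.

Assume orthogonality from now on, so that $\beta F_\mu(\mathcal C^0)=\psi(1)$. If $\pi_{\max}/\pi_{\min}>\Lambda$, replace the subspace of the smallest cluster by a second copy of that of the largest. This increases $\beta F_\mu$ by $\pi_{\max}(\psi(2)-\psi(1))-\pi_{\min}\psi(1)>0$.

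If $\pi_{\max}/\pi_{\min}<\Lambda$, choose $\chi$ such that $\psi(2)-\psi(1)<\chi/\pi_j<\psi(1)$ for every $j$. We claim that for $t\in[0,1]^k$,
$$\log\Big(\frac1k\sum_\ell e^{\beta t_\ell}\Big)\le\psi(1)+\frac\chi{\pi_j}\Big(\sum_\ell t_\ell-1\Big),\tag{14}$$
with equality only at the coordinate vectors. At a vertex of the cube with $m$ ones, the left side is $\psi(m)$. Concavity of $\psi$ proves (14) there, strictly unless $m=1$. The left side is convex on the cube and strictly convex on the simplex spanned by the coordinate vectors. The claim follows.

Apply (14) with $t_\ell=x^\top P_\ell x$ and integrate. Since $\sum_jQ_j\preceq I$,
$$\beta F_\mu(\mathcal C)\le\psi(1)+\chi\Big(\frac1q\sum_{j,\ell}\operatorname{tr}(P_\ell Q_j)-k\Big)\le\psi(1).$$
Equality requires almost every unit vector of each $\mathcal S_j$ to lie in the range of some $P_\ell$. Proper subspaces of $\mathcal S_j$ have $\mu_j$-measure zero, so each $Q_j$ equals some $P_\ell$. ∎

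## Appendix D Proofs of the mixing bounds

### D.1 Proof of Lemma 4.3

The matrix $\Sigma'$ has positive gap, since $\lambda_q(\Sigma')\ge\lambda_q>J\lambda_{q+1}\ge\lambda_{q+1}(\Sigma')$. Assume $\theta>0$, and let $a,b$ span the corresponding principal plane in Proposition A.1. Put
$$u=a\cos\theta+b\sin\theta,\qquad v=-a\sin\theta+b\cos\theta.$$
These lie in the range and the kernel of the top projection of $\Sigma'$, so $u^\top\Sigma'v=0$.

For real $t,t'$, the vectors $y_\pm=tu\pm t'v$ satisfy
$$y_+^\top\Sigma y_+\le y_+^\top\Sigma'y_+=y_-^\top\Sigma'y_-\le Jy_-^\top\Sigma y_-.$$
The resulting quadratic form in $(t,t')$ is nonnegative. Its discriminant gives Wielandt's inequality,
$$(J+1)^2(u^\top\Sigma v)^2\le(J-1)^2(u^\top\Sigma u)(v^\top\Sigma v).$$

In the basis $a,b$, the compression of $\Sigma$ is $\operatorname{diag}(p,p')$ with $p>0$ and $p\ge Rp'$. Computing its determinant in the basis $u,v$ gives $(u^\top\Sigma u)(v^\top\Sigma v)=pp'+(u^\top\Sigma v)^2$. Hence $4J(u^\top\Sigma v)^2\le(J-1)^2pp'$. Since $|u^\top\Sigma v|=\frac12(p-p')\sin2\theta$,
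$$\sin2\theta\le h(J)\frac{\sqrt{pp'}}{p-p'}\le\frac{h(J)}{h(R)}<1.$$

The same argument applies to $(1-t)\Sigma+t\Sigma'$ for all $t\in[0,1]$. Along this path the largest angle is continuous, starts at zero and never equals $\pi/4$. Thus $\theta<\pi/4$. ∎

### D.2 Proof of Theorem 4.1

Given $\mathcal C$, let $\Sigma_\ell=\mathbb E_{\mathcal X}[w_\ell(x;\mathcal C)xx^\top]$. This is the conditional mean of $\hat\Sigma_\ell$.

**Lemma D.1.** *Each $\Sigma_\ell$ has gap at least $g$. Its top projection $M_\ell$ satisfies $\|M_\ell-P_*\|\le\rho s(\mathcal C)$ and $\|M_\ell-M_j\|\le\rho s(\mathcal C)$ for all $j$.*

*Proof.* Write $s=s(\mathcal C)$ and $m=k-1$. Since $|x^\top(P_j-P_\ell)x|\le s$,
$$\frac1{1+me^{\beta s}}\le w_\ell(x;\mathcal C)\le\frac1{1+me^{-\beta s}}.$$
Consequently
$$\Sigma\preceq(1+me^{\beta s})\Sigma_\ell\preceq J_s\Sigma,\qquad J_s=\frac{1+me^{\beta s}}{1+me^{-\beta s}}\le J_1=K.$$
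The gap of $\Sigma_\ell$ is at least $(\lambda_q-K\lambda_{q+1})/(1+me^\beta)\ge g$.

A direct calculation gives
$$h(J_s)=\frac{4m\sinh(\beta s/2)}{\sqrt{4m+(m-1)^2/\cosh^2(\beta s/2)}}.$$
The ratio $\sinh(\beta s/2)/s$ increases with $s$, and the denominator does not increase. Hence $h(J_s)\le s\,h(K)$.

Let $\theta$ be the largest principal angle between $P_*$ and any of the $M_\ell$. Lemma 4.3 gives $\theta<\pi/4$ and $\sin2\theta\le\rho s$. By the triangle inequality for angles, the largest angle between $M_\ell$ and $M_j$ is at most $2\theta<\pi/2$. Both bounds follow. ∎

**Lemma D.2.** *If one sweep takes $\mathcal C$ to $(P_1',\dots,P_k')$, then $\mathbb E\max_\ell\|P_\ell'-M_\ell\|\le B/\sqrt n$.*

*Proof.* Put $E_\ell=\|\hat\Sigma_\ell-\Sigma_\ell\|_F$. The labels are independent, so
$$\sum_\ell\mathbb EE_\ell^2\le n^{-2}\sum_{i,\ell}w_\ell(x_i;\mathcal C)=1/n.$$

Suppose $E_\ell\le g/4$. Then $\hat\Sigma_\ell$ has gap at least $g/2$. Let $\hat M_\ell$ be its top projection. By (5) and the optimality of $\hat M_\ell$,
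$$\tfrac g2\|M_\ell-\hat M_\ell\|_F^2\le\operatorname{tr}\big((\Sigma_\ell-\hat\Sigma_\ell)(M_\ell-\hat M_\ell)\big).$$
Hence $\|M_\ell-\hat M_\ell\|\le2E_\ell/g$. Proposition A.3 gives $\mathbb E[\|P_\ell'-\hat M_\ell\|^2\mid z]\le4qd/(\beta ng)$.

If instead $E_\ell>g/4$, then $\|P_\ell'-M_\ell\|\le1\le4E_\ell/g$. In both cases,
$$\mathbb E\big[\|P_\ell'-M_\ell\|^2\mid z\big]\le\frac{16E_\ell^2}{g^2}+\frac{8qd}{\beta ng}.$$
Sum over $\ell$, take expectations, and apply Cauchy–Schwarz. ∎

The two lemmas give
$$\mathbb E\,s(\mathcal C')\le\rho s(\mathcal C)+\frac{2B}{\sqrt n},\qquad\mathbb E\max_\ell\|P_\ell'-P_*\|\le\rho s(\mathcal C)+\frac B{\sqrt n}.\tag{15}$$
Iterating the first inequality and then applying the second proves (3).

For (4) we use the weighted coupling argument of Hairer and Mattingly [13]. For two states $\mathcal C,\tilde{\mathcal C}$, put
$$W=\sqrt n\,\big(s(\mathcal C)+s(\tilde{\mathcal C})\big),\qquad L=\frac{8B}{1-\rho},\qquad\alpha=\tfrac12e^{-\beta^2L^2/4}.$$
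By (15), every coupling of one sweep satisfies $\mathbb EW'\le\rho W+4B$.

Suppose $W\le L$. At each data point, the label probabilities of the two states satisfy $|\log(w_\ell/\tilde w_\ell)|\le\beta L/\sqrt n$. Therefore
$$\sum_\ell\sqrt{w_\ell\tilde w_\ell}=\sum_\ell\frac{w_\ell+\tilde w_\ell}{2\cosh\big(\frac12\log(w_\ell/\tilde w_\ell)\big)}\ge e^{-\beta^2L^2/(8n)}.$$
The two laws of the full label vector thus have Hellinger affinity at least $e^{-\beta^2L^2/8}$. By Cauchy–Schwarz, their overlap is at least half the square of the affinity, so it is at least $\alpha$.

Couple the label vectors maximally in every sweep, and draw the same subspaces whenever the label vectors agree. Put $\zeta=\alpha/(8B)$ and $D=\mathbf 1\{\mathcal C\ne\tilde{\mathcal C}\}(1+\zeta W)$. Equal states remain equal. For distinct states with $W\le L$,
$$\mathbb ED'\le1-\alpha+\zeta(\rho W+4B)\le\max\{1-\alpha/2,\rho\}\,D.$$
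For distinct states with $W>L$,
$$\mathbb ED'\le1+\tfrac{1+\rho}2\zeta W\le\frac{1+\frac{1+\rho}2\zeta L}{1+\zeta L}\,D.$$
Hence $\mathbb ED'\le\vartheta D$ for some $\vartheta<1$ that depends only on $k,q,d,\varepsilon,R,\tau$.

Start one chain anywhere and the other in stationarity. After $t_0=\lceil\log n/(2\log(1/\rho))\rceil$ sweeps, (15) gives $\mathbb EW\le2+L/2$. After $t$ further sweeps, the subspaces of the two chains differ with probability at most $(1+\zeta(2+L/2))\vartheta^t$. Once they agree, the labels agree in the next sweep. This proves (4). ∎

### D.3 Proof of Theorem 4.2

If $k\ge3$ then $K>e^\beta$. If $k=2$ then $K-1/K=2\sinh\beta>\varepsilon$. We can therefore choose $R<R''<R'<K$ such that Theorem 3.1 applies with ratio $R''$.

Use the distribution from case (a) of Appendix B.2, which gives $e_1,\dots,e_{q+1}$ weights proportional to $(R',\dots,R',1)$. Take datasets on these vectors that converge to it. For large $n$ they are $(R'',\frac1{q+1})$-gapped, so the first property follows from Theorem 3.1.

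The clustering $\mathcal C^1=(Q,P_*,\dots,P_*)$ from Appendix B.2 has cost zero. Put $a=1/(1+(k-1)e^\beta)$, so that $a<1/k<e^\beta a$. At $\mathcal C^1$ the matrices $\Sigma_\ell$ are diagonal. Up to a common factor, their nonzero entries converge to the following values.

| | $e_i$ with $i<q$ | $e_q$ | $e_{q+1}$ |
|---|---|---|---|
| $\ell=1$ | $R'/k$ | $R'a$ | $Ka$ |
| $\ell\ge2$ | $R'/k$ | $R'e^\beta a$ | $1/(e^\beta+k-1)$ |

Since $1<R'<K$, the strictly smallest entry is at $e_q$ in the first row and at $e_{q+1}$ in the second. The top projections of the $\Sigma_\ell$ are therefore exactly the entries of $\mathcal C^1$.

The matrices $\Sigma_\ell$ and $\hat\Sigma_\ell$ are diagonal at every state, and the weights $w_\ell$ are continuous in $\mathcal C$. So there are $r\in(0,1/4]$ and $\gamma>0$, independent of large $n$, with the following property. Whenever $\mathcal C$ is within distance $r$ of $\mathcal C^1$, each $\Sigma_\ell$ has the same top projection as at $\mathcal C^1$ and has gap at least $\gamma$.

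From such a state, Hoeffding's inequality shows that every $\hat\Sigma_\ell$ has that top projection and gap at least $\gamma/2$, except with probability $e^{-\Omega(n)}$. Proposition A.3 and Markov's inequality then place the new state within distance $r$ of $\mathcal C^1$, except with probability $k2^{qd}e^{-\beta n\gamma r^2/4}$.

Each sweep thus leaves this neighbourhood with probability at most $e^{-2cn}$, for some $c>0$ and all large $n$. Inside the neighbourhood, $s(\mathcal C)\ge1-2r\ge1/2$. A union bound over $e^{cn}$ sweeps proves the second property. The event $\{s(\mathcal C)\ge1/2\}$ then gives the bound on the mixing time. ∎

## Appendix E Comparison theorems

**Theorem E.1 (Bennett [14]; Kearns and Saul [15], with a full proof in [16]).** *Let $u,v>0$. Let $Z$ have mean zero and variance at most $uv$, and suppose $Z\le u$. Then for all $t\ge0$,*
$$\mathbb Ee^{tZ}\le\frac{ve^{tu}+ue^{-tv}}{u+v}\le e^{V(u,v)t^2/2},\qquad V(u,v)=\frac{u^2-v^2}{2\log(u/v)},$$
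*where $V(u,u)=u^2$.*

The first inequality is Bennett's, and the second is the Kearns–Saul inequality.

**Theorem E.2 (Bishop's comparison theorem [17]).** *Consider a compact connected Riemannian manifold of dimension $D$ with nonnegative Ricci curvature, and fix a base point. For $P$ outside the cut locus, which has measure zero, let $T(P)$ be the midpoint of the shortest geodesic from the base point to $P$. Then $T$ is injective with Jacobian at least $2^{-D}$. Hence $\int f\circ T\le2^D\int f$ for every measurable $f\ge0$.*

This applies to $\mathbb G$ with $D=q(d-q)$. There, shortest geodesics rotate the principal planes at constant speeds [18], so $T$ halves the principal angles.
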